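# On the Number of Vertices of the Value Function of a Mixed Integer Linear Optimization Problem with a Fixed Continuous Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted value function (RVF) of a mixed integer linear optimization problem, and hence the associated efficient frontier, can be described implicitly by a list of $k$ integer parts. We determine how many vertices such a list can conceal. Fix the number $\ell$ of parameters and the coefficients of the continuous variables, and assume that the epigraph obtained by fixing an integer part contains no line. Then the largest possible number of vertices of the epigraph of the RVF is $\Theta(k^e)$, where $e$ is an integer computed from the fixed coefficients. There is no logarithmic gap between the bounds, no dependence on the size of the remaining data, and no nondegeneracy assumption. The exponent is $\lceil \ell/2\rceil$ for pure integer problems, but can equal $\ell$ when the continuous variables satisfy a single nonparametric constraint. As a further consequence, we obtain the exact worst-case order of Voronoi diagrams under polyhedral norms.

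## 1 Introduction

Fallah, Ralphs and Boland (2023) showed that the efficient frontier (EF) of a multiobjective mixed integer linear optimization problem (MILP) carries the same information as a *restricted value function* (RVF). Both are determined by a finite list of integer parts, which their cutting-plane algorithm constructs. They also observed that a compact description may make other information harder to extract.

We ask how far their representation can be strengthened toward an explicit polyhedral one. For each fixed choice of the continuous columns, we construct instances with many vertices and prove that no instance has more, up to a constant factor. We begin with the definitions.

**Restricted Value Function.** For $\zeta\in\mathbb R^\ell$, with $\ell\ge1$, let
$$
z(\zeta)=\inf\{c_I^0x_I+c_C^0x_C:\ C_I^{1:\ell}x_I+C_C^{1:\ell}x_C\le\zeta,\ A_Ix_I+A_Cx_C=b,\ x_I\in X_I,\ x_C\ge0\}.
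$$
The data are rational, and the $p=\ell+1$ rows of $C=(C_I,C_C)$ are the objectives of the associated multiobjective problem. The finite set $X_I$ of integer vectors absorbs the constraints that involve only integer variables. We write $m$ for the number of rows of $A$ and call $(C_C,A_C)$ the *continuous part*.

**Descriptions and Vertices.** Fixing $x_I$ gives a *bounding function* $\bar z(\cdot;x_I)$. A *description* is a set $\mathcal S\subseteq X_I$ with $z=\min_{x_I\in\mathcal S}\bar z(\cdot;x_I)$.

With the function value as coordinate $0$, the epigraph $\operatorname{epi}z$ is the set of attainable objective vectors plus $\mathbb R^p_+$. Near each of its points it coincides with a translated cone. The point is a *vertex* if this local cone is not invariant along any line. Vertices may be only weakly nondominated.

**Example 1.** Suppose that each parametric constraint is *soft*, meaning that it may be violated at unit cost. Then $m=0$ and
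$$
z(\zeta)=\min_{x_I\in X_I}\Big(c_I^0x_I+\sum_{j=1}^{\ell}\max\{0,\,c_I^jx_I-\zeta_j\}\Big).
$$
For $\ell=4$ and descriptions of size $k$, the worst case turns out to be $\Theta(k^3)$ vertices. With hard constraints it is $\Theta(k^2)$.

Section 2 reviews earlier work. Section 3 defines the exponent and states the main theorem, whose two halves are proved in Sections 4 and 5. Section 6 evaluates the exponent, and Section 7 concludes. Supporting proofs are in the appendices.

## 2 Related Work

### 2.1 Value Functions and Multiobjective Optimization

The structural study of MILP value functions goes back to Blair and Jeroslow (1977). Ralphs and Hassanzadeh (2014) represent the classical value function by translates of one convex function, which corresponds to $m=0$. The representation of Fallah et al. (2023) allows $m>0$, and the bounding functions can then differ in shape.

Without continuous variables, $\operatorname{epi}z$ is a union of orthants. Its worst-case complexity is $\Theta(k^{\lfloor p/2\rfloor})$ (Boissonnat et al., 1998; Kaplan et al., 2008). This bound governs the search regions of criterion space algorithms (Klamroth et al., 2015). Our theorem gives its counterpart for every continuous part.

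### 2.2 Unions of Polyhedra

Results on lower envelopes give the bound $O(k^\ell\alpha(k))$, where $\alpha$ is the inverse Ackermann function (Pach and Sharir, 1989; Edelsbrunner, 1989). This bound does not distinguish between continuous parts.

The case $m=0$ includes Voronoi diagrams under polyhedral norms. For points in general position, Boissonnat et al. (1998) proved the order $k^{\lceil\ell/2\rceil}$ for the $L_\infty$ and simplicial distances, and for $L_1$ when $\ell=3$. They conjectured it for $L_1$ in every dimension. Icking and Ma (2001) treated all polyhedral distances in dimension three, and Criado et al. (2022) studied bisectors in higher dimensions. The larger lower bounds of Aronov (2002) and Glisse (2021) use flats rather than points as sites.

We borrow several techniques:

- The sampling recurrence follows Clarkson and Shor (1989), Sharir (1994) and Tagansky (1996).
- Charging convex vertices to reflex ones is related to the slicing theorem of Aronov and Sharir (1990).
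- We use elementary vectors (Rockafellar, 1969) and farthest-first orderings (Gonzalez, 1985). The latter play the role of the well-separated pairs of Callahan and Kosaraju (1995).
- Appendix C adapts coin-weighing constructions (Lindström, 1965; Cantor and Mills, 1966).

## 3 The Index of the Continuous Part

### 3.1 Structure of the Bounding Functions

Identify criterion space with $\Lambda=\mathbb R^p\times\{0\}\subseteq\mathbb R^p\times\mathbb R^m$, and define
$$
K=\{(y,\beta):\ y\ge C_Cx_C,\ \beta=A_Cx_C\text{ for some }x_C\ge0\}.
$$
The *site* of an integer part is $s=(C_Ix_I,\,A_Ix_I-b)$. The epigraph of its bounding function is
$$P_s=(s+K)\cap\Lambda .$$
Thus a description of size $k$ expresses $\operatorname{epi}z$ as a union of $k$ such polyhedra.

We assume throughout that **$K\cap\Lambda$ contains no line**. This holds in Example 1 and whenever the feasible region is nonempty and bounded.

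Fix a finite set $\mathcal A$ of integer linear forms with $K=\{v:f(v)\ge0\ \forall f\in\mathcal A\}$. Since $K\supseteq\mathbb R^p_+\times\{0\}$, each form either vanishes on $\Lambda$ or is positive at $u=(\mathbf 1,0)$. A *tight set* is a set $\{f\in\mathcal A:f(v)=0\}$ with $v\in K$. In particular, $\mathcal A$ itself is a tight set.

### 3.2 Ladders

**Definition 1.** A *ladder* in a subspace $L\subseteq\Lambda$ is a sequence $(G_1,d_1),\dots,(G_n,d_n)$ of tight sets $G_i$ and directions $d_i\in L$ such that

1. some form of $G_i$ is positive at $d_i$ and another is negative there;
2. every form of $G_j$ vanishes at $d_i$ when $j<i$.

Let $e(L)$ be the greatest length of a ladder in $L$. The *index* of the continuous part is $e(\Lambda)$.

Suppose $v_i$ has tight set $G_i$. The first condition says that the line $v_i+\mathbb Rd_i$ meets $K$ only in $v_i$. The second says that $v_j\pm td_i\in K$ for small $t$. Hence the index does not depend on the choice of $\mathcal A$. The $d_i$ are linearly independent, so the index can be found by solving finitely many linear systems.

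**Example 2.** For soft constraints, the forms are $y_0+\xi^\top\zeta$ with $\xi\in\{0,1\}^\ell$. Tight sets correspond to faces of the unit cube, and directions to affine functions of $\xi$. For $\ell=4$, the faces $(0,0,*,0)$, $(1,1,0,*)$, $(*,*,0,0)$ and the functions $2\xi_3-1$, $2\xi_4-\xi_1$, $\xi_1-\xi_2$ form a ladder.

**Theorem 1.** *Fix a continuous part for which $K\cap\Lambda$ contains no line, and let $e$ be its index. The following hold, with constants depending only on the continuous part.*

1. *For every sufficiently large $k$, some instance with $|X_I|\le k$ has $\Omega(k^e)$ vertices. It can be chosen with $O(1)$ integer variables and encoding length $O(\log k)$.*
2. *Every instance with a description of size $k$ has $O(k^e)$ vertices.*

## 4 Value Functions with Many Vertices

Each step of a ladder supplies a row of sites along $d_i$, with each row on a much larger scale than the preceding one. Moving along a later row does not disturb contact with an earlier row. We can therefore choose one site from each row independently.

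*Proof of Theorem 1, part 1.* Take a ladder of length $e$ with integer directions. Let $\Lambda_i$ be the subspace of $\Lambda$ on which $G_1,\dots,G_i$ vanish, with $\Lambda_0=\Lambda$. These subspaces strictly decrease. If $\Lambda_e\ne\{0\}$, append tight sets, with $d_i=0$, that continue the strict decrease until $\Lambda_n=\{0\}$. This is possible because $K\cap\Lambda$ contains no line. If $\Lambda_e=\{0\}$, put $n=e$.

Choose integer points $v_i\in K$ with tight sets $G_i$. For positive integers $\kappa,N,R$, define the sites
$$
s_{i,t}=R^i(tNd_i-u)-R^{n+1}v_i, \tag{1}
$$
where $1\le t\le\kappa$ for $i\le e$, and $t=1$ otherwise. We first take $N$ to be a large constant and then $R$ to be a large constant multiple of $\kappa$. The inequalities of forms that vanish on $\Lambda$ hold automatically for these sites, so we ignore those forms.

Fix a choice $(t_1,\dots,t_n)$. Put $y^0=0$ and $y^i=y^{i-1}+R^i(t_iNd_i+w_i)$, where $w_i$ lies in a minimal face of
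$$
\{w\in\Lambda_{i-1}:\ f(w)\ge-f(u)-R^{-i}f(y^{i-1})\ \ \forall f\in G_i\}. \tag{2}
$$
Inductively $|y^{i-1}|=O(\kappa NR^{i-1})$, so each right-hand side lies in $[-2f(u),0)$. Hence (2) is nonempty, and $w_i$ can be chosen with norm bounded independently of $\kappa,N,R$.

Let $y=y^n$. For $f\notin G_i$, the term $R^{n+1}f(v_i)$ makes $f(y-s_{i,t})$ positive. For $f\in G_i$ we have $f(y)=f(y^i)$, and so
$$
R^{-i}f(y-s_{i,t})=(t_i-t)Nf(d_i)+f(w_i)+f(u)+R^{-i}f(y^{i-1}).
$$
This is nonnegative when $t=t_i$. When $t\ne t_i$, it is negative for some $f$, because $G_i$ takes both signs at $d_i$ and $N$ is large. Thus $y$ belongs to exactly the polyhedra of the chosen sites. In particular, we obtain $\kappa^e$ distinct points.

We next show that $y$ is a vertex. Let $B_i$ be the set of forms that are tight at $w_i$ in (2). They are all negative at $w_i$, and their common kernel in $\Lambda_{i-1}$ is $\Lambda_i$. The local cone at $y$ is the union of the cones
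$$T_i=\{x\in\Lambda:f(x)\ge0\ \forall f\in B_i\}.$$
Adding a large multiple of $w_i$ moves a point out of $T_i$, and subtracting one moves it in. Neither operation affects membership in $T_1,\dots,T_{i-1}$.

Given $d\ne0$, let $i$ satisfy $d\in\Lambda_{i-1}\setminus\Lambda_i$. Replacing $d$ by $-d$ if needed, some form in $B_i$ is negative at $d$. Choose $x\in T_i$ outside $T_1,\dots,T_{i-1}$. For large $\tau$, the point $x+\tau d$ is outside $T_1,\dots,T_i$. Now add multiples of $w_{i+1},\dots,w_n$ to $x$, in this order, so that $x+\tau d$ leaves the remaining cones. Since $x$ stays in $T_i$, the union is not invariant along $d$.

Finally, use binary variables $\sigma_i$ with $\sum_i\sigma_i=1$, and integer variables $\tau_i$, $i\le e$, with $\sigma_i\le\tau_i\le\kappa\sigma_i$. The sites (1) are linear in these variables, with coefficients polynomial in $\kappa$. There are $e\kappa+n-e$ integer parts, and the result follows. ∎

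## 5 The Matching Upper Bound

The proof is by induction on dimension, so we work in an arbitrary subspace $L\subseteq\Lambda$ of dimension $q$. Constants may depend on $\mathcal A$ and $L$. We write $a\lesssim a'$ for $a=O(a')$, and $c$ denotes a positive constant that may decrease between occurrences.

### 5.1 Reduction to General Position

A family of full-dimensional polyhedra in $L$ is in *general position* if the following holds. Whenever the affine hulls of faces of distinct members meet, the codimension of their intersection is the sum of their codimensions. Generic translations achieve this. The property passes to subfamilies, and to nonempty sections by the affine hull of a face of another member.

A *node* is a point at which the normals of the facets through it span the dual of $L$. Its *depth* is the number of members that contain it in their interior. Nodes of depth zero are *exposed*. Let $V_L(k)$ be the largest number of exposed nodes of at most $k$ polyhedra $(s+K)\cap L$ in general position, with arbitrary real sites $s$.

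**Lemma 1.** *Any union of $k$ polyhedra $P_s$ has $O(V_\Lambda(pk))$ vertices.*

*Proof.* A local cone is a union of closed chambers of the arrangement defined by $\mathcal A$ in $\Lambda$. There are $O(1)$ possibilities, so we count the vertices having one fixed local cone.

The normals of the $(p-1)$-dimensional cells of its boundary span, since otherwise the cone would be invariant along a line parallel to all of them. Choose $w_1,\dots,w_p$ in the relative interiors of cells with independent normals.

For small $\theta>0$, consider the $pk$ polyhedra $P_s-\theta w_j$. Fix one of the vertices $y$ and an index $j$. The polyhedra $P_s-\theta w_j$ that contain $y$ all coincide near $y$ with one halfspace, whose boundary passes through $y$ and has the $j$th chosen normal. There is at least one such polyhedron. After sufficiently small generic translations, their union is still locally a halfspace with that normal. The $p$ boundaries then meet in an exposed node near $y$. ∎

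Part 2 of Theorem 1 therefore follows from the next result.

**Theorem 2.** *For every subspace $L\subseteq\Lambda$, we have $V_L(k)=O(k^{e(L)})$.*

Write $e=e(L)$. If $e=0$, the forms restrict to nonnegative multiples of a single form on $L$, and $V_L(k)\le1$. For the rest of this section and in Appendices A and B, we assume that $e\ge1$ and that Theorem 2 holds in all smaller dimensions.

### 5.2 Holes

Fix a family of $k$ members in general position. Let $W$ be a cube of fixed orientation whose interior contains all nodes, placed so that the family together with $W$ is in general position. We count the nodes formed with the facets of $W$ as nodes too, but $W$ does not contribute to depth. The term *exposed node* still refers only to the original family.

A point of $W$ is *special* if it lies on $\partial W$ or on a face of codimension at least two of some member. A *hole* of a subfamily is the closure of a component of $\operatorname{int}W$ minus the union of that subfamily. A hole is *clean* if it contains no special point. Special points are always defined by the whole family.

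A clean hole is connected and locally convex, and is therefore a polytope. Distinct clean holes of a subfamily are disjoint. Moreover,
$$
\text{if a facet $F$ of any member meets a clean hole $Q$, then } Q\cap\operatorname{aff}F\subseteq\operatorname{relint}F. \tag{3}
$$
This holds because the convex set $Q\cap\operatorname{aff}F$ avoids the relative boundary of $F$.

Call a hole of the whole family *$M$-quiet* if, after any deletion of at most $M$ members, it lies in a clean hole. The first lemma handles the holes that are close to special points, using the induction hypothesis. It is proved in Appendix A.

**Lemma 2.** *For every fixed $M$, all but $O_M(k^e)$ exposed nodes lie in $M$-quiet holes.*

The second lemma is what removes logarithmic factors. Call a clean hole of a subfamily *$M$-crowded* if it meets at most $M$ members of the whole family and contains more than $M^{e-1/2}$ of its exposed nodes.

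**Lemma 3.** *For all sufficiently large $M$, every subfamily has $O(k^e)$ $M$-crowded holes.*

The proof is in Appendix B. A crowded hole exhibits a ladder of length $e$. Each step comes with a position and a scale drawn from a list of only $O(k)$ possibilities. If many holes had the same data, a member separating two of them would supply one more step of the ladder.

### 5.3 Completing the Induction

*Proof of Theorem 2.* Let $T$ be a large constant and put $M=2|\mathcal A|T$. Fix $k_0$ and let $\Gamma=\max_{1\le k\le k_0}V_L(k)/k^e$. Take a family of $k$ members with $\Gamma k^e$ exposed nodes. We may assume $k\ge eT$, since otherwise $\Gamma=O_T(1)$. Form a sample $\mathcal R$ by retaining each member independently with probability $1/T$.

Consider an $M$-quiet hole. Repeatedly reveal the status of an unexamined member that supports a facet of the current hole. If that member is not in $\mathcal R$, delete it and pass to the enlarged hole. Stop when no such member remains or after $M$ steps. Throughout this process, the current hole is clean and hence convex.

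A facet on a sampled member remains on the boundary of every later hole. Such facets have distinct normals, so at most $|\mathcal A|$ examined members belong to $\mathcal R$. The expected number of steps is therefore at most $|\mathcal A|T=M/2$. With probability at least $1/2$, the process stops before step $M$. It then ends at a clean hole of $\mathcal R$ that meets only examined members.

Each clean hole of $\mathcal R$ has its own vertex, so there are at most $\Gamma|\mathcal R|^e$ of them. Also,
$$\mathbb E|\mathcal R|^e\le\prod_{j=0}^{e-1}(k/T+j)\le(2k/T)^e.$$
A hole meeting at most $M$ members contains $O(M^q)$ exposed nodes. Applying Lemma 2, and then Lemma 3 to the crowded holes of $\mathcal R$, we obtain
$$
\tfrac12\big(\Gamma k^e-O_M(k^e)\big)\le M^{e-1/2}\,\Gamma\,(2k/T)^e+O_M(k^e).
$$
Choose $T$ so large that Lemma 3 applies and $M^{e-1/2}(2/T)^e\le1/4$. Then $\Gamma$ is bounded independently of $k_0$. ∎

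## 6 Values of the Index

We first determine how the worst case depends on the nonparametric constraints.

**Proposition 1.**

1. *For $K=\mathbb R^p_+$, the pure integer case, the index is $\lceil\ell/2\rceil$.*
2. *For $m=0$ and $\ell\ge2$, the largest possible index is $\ell-1$.*
3. *The index never exceeds $\ell$. This value is attained with $m=1$ and a bounded feasible region.*

*Proof.* For the orthant, each step needs two coordinates that appear in no earlier tight set, and any two suffice. This gives $\lfloor p/2\rfloor=\lceil\ell/2\rceil$.

For the upper bounds, use the subspaces $\Lambda_i$ of Section 4. Two forms of $G_1$ with opposite signs at $d_1$ are both positive at $u$. They are therefore independent on $\Lambda$, so $\dim\Lambda_1\le p-2$ and $e\le p-1$. If $m=0$, then $v_1\in\Lambda_1$, and every form that is nonzero on $\Lambda_1$ is positive at $v_1$. A second step then also removes two dimensions, so $e\le\max\{1,p-2\}$.

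For part 2, take the epigraph of the norm
$$
\|\zeta\|=\max_{1\le i<\ell}\big(2|\zeta_i|+|\zeta_{i+1}|\big). \tag{4}
$$
With unit vectors $\mathbf e_i$, the points $v_i=(2,\mathbf e_i)$ and directions $d_i=(0,\mathbf e_{i+1})$ give a ladder of length $\ell-1$. An invertible rational linear map makes this cone contain $\mathbb R^p_+$ and preserves the index. The generators of the image serve as the columns of $C_C$.

For part 3, let $P=\{y\in\mathbb R^p:2y_i+|y_{i+1}|\le2,\ 0\le i<\ell\}$. Let $P_0$ be its intersection with a large box. The recession cone of $P$ has nonempty interior, so an invertible rational linear map $\Phi$ carries it onto a cone containing $\mathbb R^p_+$. Take the vertices of $\Phi P_0$ as the columns of $C_C$, and put $A_C=\mathbf 1^\top$. Near $(\Phi\mathbf e_i,1)$, the cone $K$ agrees with the cone over $\Phi P$. These points and the directions $(\Phi\mathbf e_{i+1},0)$, for $0\le i<\ell$, give a ladder of length $\ell$. ∎

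Soft constraints already come close to the worst case. The following is proved in Appendix C.

**Proposition 2.** *The index for Example 1 is $\ell-(2+o(1))\,\ell/\log_2\ell$. Its first values are:*

| $\ell$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $e$ | 1 | 1 | 2 | 3 | 3 | 4 | 5 | 5 | 6 | 7 | 8 |

The substitution $y_0\mapsto2y_0+\sum_j\zeta_j$ carries the cone of Example 1 to the epigraph of the $L_1$ norm, so the two have the same index. We measure a Voronoi diagram by the number of vertices of the lower envelope of its distance functions.

**Corollary 1.** *Fix a rational polyhedral norm on $\mathbb R^\ell$, $\ell\ge2$, whose epigraph has index $e$. Every Voronoi diagram of $k$ points has $O(k^e)$ vertices. For $L_1$ and for the norm (4), points in general position attain this order. In particular, the worst case over such norms is $\Theta(k^{\ell-1})$, and for $L_1$ in $\mathbb R^4$ it is $\Theta(k^3)$, rather than the conjectured $\Theta(k^2)$.*

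*Proof.* The upper bound is Theorem 1 after a linear change of coordinates. For $\ell=2$, the lower bound is immediate.

For $\ell\ge3$, the ladders in Proposition 1 and Appendix C have $v_i\ne0$. We can also append only tight sets of facets in Section 4. Then every $v_i$ has positive coordinate $0$. The construction remains valid if the multiplier $R^{n+1}$ in (1) is increased separately for each site. We may thus give all sites the same coordinate $0$, so that they represent unweighted points. Small perturbations of the sites change the right-hand sides of (2) only slightly, and the same proof applies. ∎

## 7 Conclusions

For a fixed continuous part, passing from a description by $k$ integer parts to a list of vertices can increase the size to order $k^e$, and never beyond. The exponent separates three settings: it is $\lceil\ell/2\rceil$ without continuous variables, reaches $\ell-1$ when $m=0$ and $\ell\ge2$, and reaches $\ell$ for the general RVF. Any algorithm that lists the vertices must accommodate this growth, even for instances of encoding length $O(\log k)$.

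Our upper bound uses Ramsey's theorem, and its constants are very large. Reasonable bounds on these constants, and the complexity of computing the index, remain open.

## Appendix A Proof of the Bound for Holes That Are Not Quiet

A *cell* is the closure of a component of $\operatorname{int}W$ minus the boundaries of all members. Its depth is the number of members containing it. A cell is *special* if it contains a special point. Every other cell is a polytope with $O(1)$ faces. By general position, each point lies in $O(1)$ cells, and every cell is locally convex at its nonspecial points.

**Lemma 4.** *There are $O_M(k^e)$ special nodes of depth at most $M$.*

*Proof.* In a flat parallel to a subspace $L'\subseteq L$, a family in general position has at most $2^{q+M}V_{L'}(k)$ nodes of depth at most $M$. Indeed, each becomes exposed with probability at least $2^{-q-M}$ when members are retained independently with probability $1/2$.

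Apply this to the affine hulls of the $O(1)$ proper faces of $W$. Here $e(L')\le e$, so induction gives $O_M(k^e)$ nodes.

Next apply it to each of the $O(k)$ faces of members with codimension at least two. The tight set of such a face vanishes on its direction space $L'$ and contains two forms that are independent on $L$. Some direction in $L$ gives those forms opposite signs. We can prepend this step to any ladder in $L'$, so $e(L')\le e-1$. Each face thus contributes $O_M(k^{e-1})$ nodes. Only finitely many subspaces $L'$ can occur, so the constants are uniform. ∎

**Lemma 5.** *A special cell containing $\nu$ special nodes contains $O(\nu)$ nodes.*

*Proof.* Let $Y$ be the cell. A generic linear function is maximized over the special points of $Y$ at a node, so $\nu\ge1$.

At a nonspecial node, the local cone of $Y$ is one of $O(1)$ pointed convex cones. Fix one of them, and choose a generic linear function $h$ that is maximized over it only at the apex. Decrease $\lambda$ and follow the components of $Y\cap\{h>\lambda\}$. Every node with the chosen cone creates a component, and only one component remains at the end.

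Components merge only at a point $v$ near which $Y\cap\{h>h(v)\}$ is disconnected, and only $O(1)$ merge there. If $v$ is nonspecial, this local set is convex. If $v$ is not a node, the local cone is invariant along a direction $d$ with $h(d)>0$. Its part with $h>0$ is then star-shaped about $d$, and hence connected. So merges occur only at special nodes, and $O(\nu)$ components are created. ∎

*Proof of Lemma 2.* By Lemmas 4 and 5, the special cells of depth at most $M$ have $O_M(k^e)$ nodes in total, counted with multiplicity.

Call two cells adjacent if they meet. A cell adjacent to a nonspecial cell $Y$ contains a vertex of $Y$, because the facets through a common point continue along the whole face of $Y$ containing it. Thus a nonspecial cell has $O(1)$ neighbors, and a special cell has $O(1)$ nonspecial neighbors per node. Consequently, only $O_M(k^e)$ nonspecial cells can be reached from special cells of depth at most $M$ in at most $2M$ steps through nonspecial cells.

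Let $Z$ be a clean hole that is not $M$-quiet. Delete at most $M$ members so that the enlarged hole $Z'$ contains a special point. Choose $y\in Z$ outside all facet hyperplanes. A shortest path in $Z'$ from $y$ to the set of special points is a segment, since $Z'$ is locally convex elsewhere.

This segment enters only deleted members and crosses the boundary of each at most twice. It visits at most $2M+1$ cells, all of depth at most $M$, and the last is special. Hence $Z$ is among the cells just counted, and it has $O(1)$ nodes. Holes that are not clean are themselves special cells of depth zero. ∎

## Appendix B Proof of the Bound for Crowded Holes

We identify members with their sites and now write $P_s=(s+K)\cap L$. We may assume that the forms span the dual of $L$, since otherwise there are no exposed nodes. For a tight set $G$, put $\|v\|_G=\max_{f\in G}|f(v)|$. We use three facts.

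**Faces.** For $f,g\in\mathcal A$, let $G(f,g)$ be the tight set of a relative interior point of $K\cap\{f=g=0\}$. Checking a finite set of generators of $K$ gives
$$
\|v\|_{G(f,g)}\lesssim f(v)+g(v)\qquad(v\in K). \tag{5}
$$

**Elementary vectors.** A nonzero vector of $L$ is *elementary* if the forms vanishing at it cut out a line in $L$. There are finitely many such lines. So for elementary $d$ and $f\in\mathcal A$,
$$
f(d)=0\quad\text{or}\quad |f(d)|\ge c|d|. \tag{6}
$$
Every $x\in L$ is a sum of at most $q$ elementary vectors on which each form either vanishes or has the sign that it has at $x$. To see this, apply Carathéodory's theorem to the pointed cone given by those sign conditions. We call this a *conformal decomposition*. On any partial sum, each form $f$ takes a value between $0$ and $f(x)$.

**Scales.** Order the $k$ sites so that each is as far as possible, in $\|\cdot\|_G$, from the set of its predecessors. Let $\delta_G(s)$ be this distance, with value $\infty$ for the first site. Every set of sites with diameter $r>0$ is within distance $r/3$ of a site $t$ with
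$$
r/3\le\delta_G(t)\le5r/3. \tag{7}
$$
Indeed, every site is at distance less than $r/3$ from one with $\delta_G\ge r/3$. Apply this to two sites at distance $r$. The two resulting sites are distinct, and the later one satisfies (7).

**Lemma 6.** *For sufficiently large $M$, every $M$-crowded hole $Q$ admits a ladder $(G_i,d_i)_{i\le e}$, forms $f_i\in G_i$, sites $t_i$, and a point $y$ with the following properties. The constants do not depend on $M$.*

1. *The $d_i$ are elementary, $f_i(d_i)=1$, and $f_j(d_i)=0$ for $j\ne i$.*
2. *The numbers $r_i=\delta_{G_i}(t_i)$ are positive and finite, and $r_j\le5r_i$ for $j<i$.*
3. *$\|y-t_i\|_{G_i}\lesssim r_i$ for all $i$.*
4. *$y+\sum_i\lambda_id_i\in Q$ whenever $|\lambda_i|\le cr_i$ for all $i$.*

*Proof.* Fix a small constant $\varepsilon>0$ and an integer $n\ge2q(2/\varepsilon+3)$. By Ramsey's theorem, there is $n^*$ such that every coloring of the pairs of $n^*$ objects with $|\mathcal A|+1$ colors has a monochromatic set of size $n$.

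*Step 1: Selecting nodes of one type.* An exposed node $x\in Q$ lies on facets of $q$ distinct members $s_1,\dots,s_q$, with independent forms $f_1,\dots,f_q$. For $j\le q$ and $g\in\mathcal A$, put
$$
\gamma_{j,g}(x)=1+\big|\{s:\ P_s\cap Q\ne\emptyset,\ g(s_j)<g(s)\le g(x)\}\big|.
$$
Classify nodes by their forms and by the numbers $\lfloor\log_2\gamma_{j,g}\rfloor$. There are $(\log M)^{O(1)}$ classes. For large $M$, some class $H$ therefore has more than $(2qn^*)^qM^{e-1}$ nodes. A node of $H$ is determined by its tuple of sites.

Let $H_J$ be the projection of these tuples onto $J\subseteq\{1,\dots,q\}$. Choose a minimal $J$ with $|H_J|>(2qn^*)^{|J|}M^{e-1}$. Then
$$
|J|\ge e,\qquad |H_J|>2qn^*|H_{J\setminus\{i\}}|\quad(i\in J). \tag{8}
$$
Fix one representative node in $H$ for each tuple of $H_J$.

*Step 2: Forming chains.* For $i\in J$, group the tuples that agree outside position $i$. Within a group, order them by increasing $f_i(s_i)$. These values are distinct by general position.

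Color a pair by a form whose inequality for the earlier site is violated by the later representative. Use an extra color if there is no such form. An exposed node lies in at most $q<n$ members, so no $n$-set is monochromatic in the extra color.

Thus all but fewer than $n^*$ tuples of each group can be partitioned into *chains* of length $n$. Each chain has sites $s^1,\dots,s^n$ in position $i$, representatives $x^1,\dots,x^n$, and a form $g$ such that
$$
f_i(x^\nu)=f_i(s^\nu)\text{ is increasing},\qquad g(s^\nu)\le g(x^\nu)<g(s^{\nu-1}), \tag{9}
$$
where the last inequality applies for $\nu\ge2$. Put $G=G(f_i,g)$, and let $r>0$ be the diameter of $\{s^1,\dots,s^{n-1}\}$ in $\|\cdot\|_G$.

Say that $\gamma_{i,g}\in[\gamma,2\gamma)$ on $H$. By (9), each interval $(g(s^\nu),g(s^{\nu-1})]$ contains $g(s)$ for at least $\gamma$ members $s$ that meet $Q$. Hence, for $\nu\ge3$, *every* $x\in H$ with $s_i=s^\nu$ satisfies $g(x)<g(s^{\nu-2})$.

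The differences $g(s^{\nu-2})-g(s^\nu)$, for $3\le\nu\le n-1$, sum to at most $2r$. Call such a position $\nu$ *good* if its difference is at most $\varepsilon r$. At most $2/\varepsilon+3$ positions of a chain are not good. By (8) and the choice of $n$, fewer than $|H_J|/q$ tuples fail to be good for a given $i$, including those outside all chains. So some tuple $(s_i)_{i\in J}$ is good for every $i\in J$.

Let $x^*$ be its representative. Keep $e$ of the indices, and write $g_i,G_i,r_i$ for the data of their chains. Number them so that $r_1\le\dots\le r_e$. For each $j$,
$$
0\le g_j(x-s_j)\le\varepsilon r_j\quad\text{for all $x\in H$ with site $s_j$ in position $j$}. \tag{10}
$$

*Step 3: Extracting a direction from each chain.* Consider the chain for $i$, and decompose $x^n-x^1$ conformally. Let $D_0$ be the sum of the terms on which $f_i=0$. Let $D$ be the sum of those on which $f_i>0>g_i$. The remaining terms have $g_i=0$.

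Put $x^-=x^1+D_0$ and $x^+=x^-+D$. Both points lie in $Q$, because $Q$ is defined by forms of $\mathcal A$. Since $f_i(x^-)=f_i(s^1)$, property (3) gives $g_i(x^-)\ge g_i(s^1)$.

On the segment $[x^+,x^n]$, the form $g_i$ is constant and smaller than $g_i(s^{n-1})$. By (3), this segment avoids the hyperplane $f_i=f_i(s^{n-1})$. Therefore $f_i(x^+)>f_i(s^{n-1})$.

It follows that $[x^-,x^+]$ meets the $f_i$-facet of each of $s^1,\dots,s^{n-1}$. At each such point, the slack in $g_i$ is at most $|g_i(D)|$. By (5),
$$\|x^--s^\nu\|_{G_i}\lesssim|D|\quad(\nu\le n-1),\qquad\text{and hence}\qquad r_i\lesssim|D|.$$

Let $a_i$ be a longest term of $D$, and let $S_i=[x^-,x^-+a_i]\subseteq Q$. Then $|a_i|\ge cr_i$, and $\|x-s_i\|_{G_i}\lesssim|a_i|$ on $S_i$.

For $j\ne i$, both $x^1$ and $x^n$ lie on the $f_j$-facet of $s_j$ and satisfy (10). By conformality, so does all of $S_i$. Thus $f_j(a_i)=0$, and (5) gives $\|x-s_j\|_{G_j}\lesssim\varepsilon r_j$ on $S_i$. For $j<i$, we obtain
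$$\|a_i\|_{G_j}\lesssim\varepsilon r_j\lesssim\varepsilon|a_i|.$$
These constants do not depend on $\varepsilon$ or $n$. For small $\varepsilon$, (6) forces $G_j$ to vanish at $a_i$. Hence the directions $d_i=a_i/f_i(a_i)$ give a ladder with property 1.

*Step 4: Choosing the center and the scales.* Contract $S_i$ toward $x^*$ by the factor $\min\{1,r_i/|a_i|\}$. The resulting segment has length at least $cr_i$, lies in $Q$, and satisfies $\|x-s_j\|_{G_j}\lesssim r_j$ for every $j$. The Minkowski average of these $e$ segments is a parallelepiped in $Q$. Let $y$ be its center.

Finally, choose $t_i$ by (7) and replace $r_i$ by $\delta_{G_i}(t_i)$. Properties 2–4 follow. ∎

*Proof of Lemma 3.* There are $O(k^e)$ choices for the data $(G_i,d_i,f_i,t_i)_{i\le e}$ in Lemma 6, and these data determine the $r_i$. Fix a small constant $\eta>0$. By property 3, the holes with given data split into $O_\eta(1)$ classes in which any two centers satisfy $\|y-y'\|_{G_i}\le\eta r_i$ for all $i$. We show that each class has $O(1)$ holes.

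*Step 1: Aligning two holes.* Fix one center $y^*$ of the class. For a hole $Q$ of the class and a vector $\lambda$ with $|\lambda_i|\le cr_i$, consider the following system in $x\in L$:
$$
f_i(x)=0,\quad\|x\|_{G_i}\le c_1\eta r_i\quad(i\le e),\qquad y^*+\sum_i\lambda_id_i+x\in Q. \tag{11}
$$
For suitable constants $c,c_1$ and all small $\eta$, it has the solution $x=y-y^*-\sum_if_i(y-y^*)d_i$, where $y$ is the center of $Q$. Here we use properties 1, 2 and 4, and the fact that $G_j$ vanishes at $d_i$ for $j<i$.

The solution set is a polytope, so it has a feasible basis. Such a basis consists of $q-e$ inequalities that, together with the equations, determine $x$. Each is either a norm inequality, common to the whole class, or a facet inequality of $Q$, which we label by its form. There are $O(1)$ possible labels for a basis.

A given basis is feasible for a convex set of $\lambda$. Some basis is thus feasible on a constant fraction of the volume. By convexity, it is feasible on a box whose $i$th side has length at least $cr_i$, with $c$ independent of $\eta$.

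If the class has more than a constant number of holes, two holes $Q\ne Q'$ have the same basis label, and their boxes still overlap after being shrunk by half. At a common $\lambda$, the basic solutions give points $w\in Q$ and $w'\in Q'$. Their difference $\Delta=w'-w$ is nonzero and satisfies
$$
\|\Delta\|_{G_i}\lesssim\eta r_i\qquad(i\le e). \tag{12}
$$
The $f_i$ and the forms of the basic norm inequalities vanish at $\Delta$. So some basic facet form $f$ has $|f(\Delta)|\ge c|\Delta|$. Exchanging the holes if necessary, assume $f(\Delta)>0$. Let $s$ be the member of the subfamily that supports this facet of $Q$.

The basic solution $x(\lambda)$ is affine, and its partial derivatives belong to a finite list independent of $\eta$. Feasibility on the box gives
$$\|\partial_ix\|_{G_j}\lesssim\eta r_j/r_i\lesssim\eta\qquad(j\le i).$$
For small $\eta$, these quantities must vanish. Hence $d_i'=d_i+\partial_ix$ gives another ladder $(G_i,d_i')_{i\le e}$, whose directions also come from a finite list. Varying $\lambda$ within the box keeps the point on the facet of $s$, so
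$$
w\pm cr_id_i'\in P_s\qquad(i\le e). \tag{13}
$$

*Step 2: Inserting one more step.* The point $w'$ is not interior to $P_s$. So some form $g$, nonzero on $L$, has $g(w'-s)\le0$. Put $\rho=g(w-s)$, so that $g(\Delta)\le-\rho$.

We have $\rho>0$. Otherwise $g$ would be a positive multiple of $f$ on $L$, because $w$ is not special, and this would give $g(\Delta)>0$.

Let $G=G(f,g)$. By (5), $\|w-s\|_G\lesssim\rho$. Then (13) gives $r_i\|d_i'\|_G\lesssim\rho$. Since the $d_i'$ come from a finite list, there is a constant $c_2$, independent of $\eta$, such that $G$ vanishes at $d_i'$ whenever $r_i>c_2\rho$. Let $i_0$ be the last index with $r_{i_0}\le c_2\rho$, or $0$ if there is none.

Decompose $\Delta$ conformally. One term $\Delta_1$ has $f(\Delta_1)\ge f(\Delta)/q$, and one term $\Delta_2$, possibly the same, has $g(\Delta_2)\le-\rho/q$. Both have length at least $c\rho$, since $|\Delta|\ge c\rho$. For $j\le i_0$ and $\mu=1,2$, conformality and (12) give
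$$
\|\Delta_\mu\|_{G_j}\lesssim\eta r_j\lesssim\eta\rho\lesssim\eta|\Delta_\mu|.
$$
For small $\eta$, (6) shows that $G_j$ vanishes at $d=\Delta_1+\Delta_2$. Conformality also gives $f(d)>0>g(d)$.

We can therefore insert $(G,d)$ after position $i_0$ in the ladder $(G_i,d_i')_{i\le e}$. This gives a ladder of length $e+1$ in $L$, a contradiction. ∎

## Appendix C The Index for Soft Constraints

By Example 2, a ladder consists of faces $F_i$ of $[0,1]^\ell$ and affine functions $\varphi_i$, where $\varphi_i$ takes both signs on $F_i$ and vanishes on all earlier faces. For each $i$, choose a coordinate $j_i$ that is free on $F_i$ and has a nonzero coefficient in $\varphi_i$. Later functions do not depend on any coordinate that is free on $F_i$. In particular, the $j_i$ are distinct.

Let $e$ be the index and put $\tau=p-e$.

**Lemma 7.** *We have $p\le2\tau+\frac\tau2\log_2\tau$.*

*Proof.* Call the $\tau-1$ coordinates other than $j_1,\dots,j_e$ *spare*. Call a step *plain* if no spare coordinate becomes free for the first time there. At most $\tau-1$ steps are not plain.

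At a plain step, $\varphi_i$ varies on $F_i$ only through coordinate $j_i$, with coefficient $a$, say. Its two vertex values have opposite signs and differ by $|a|$. So neither belongs to $a\mathbb Z$.

Choose a vertex $\xi^i$ of each $F_i$. Let $\pi^i\in\{0,1\}^\tau$ consist of a $1$ followed by its spare coordinates. We claim that at a plain step, $\pi^i$ is not an integer combination of earlier $\pi^h$.

Otherwise, the same combination of the $\xi^h$ is an affine combination. It gives an integer point $\xi$ at which $\varphi_i,\dots,\varphi_e$ vanish and whose spare coordinates are those of $\xi^i$. Using $\varphi_e,\dots,\varphi_{i+1}$ in turn shows that $\xi$ and $\xi^i$ also agree in coordinates $j_e,\dots,j_{i+1}$. Then $\varphi_i(\xi^i)\in a\mathbb Z$, a contradiction.

The vectors of the plain steps thus generate strictly increasing lattices. Append binary vectors with first entry $1$, if needed, to reach rank $\tau$. Let $B$ be the matrix of the $\tau$ vectors that raise the rank. At each stage, consider the index, in the current lattice, of the sublattice generated by the rank-raising vectors so far. A rank-raising vector leaves this index unchanged, and any other vector at least doubles it. The final index is at most $|\det B|$.

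Converting $B$ to a $\pm1$ matrix and applying Hadamard's inequality gives $|\det B|\le\tau^{\tau/2}/2^{\tau-1}$. So there are at most $1+\frac\tau2\log_2\tau$ plain steps, and $e\le\tau+\frac\tau2\log_2\tau$. ∎

Define $E(1)=1$ and $E(t)=E(\lceil t/2\rceil)+E(\lfloor t/2\rfloor)+\lfloor t/2\rfloor$ for $t\ge2$.

**Lemma 8.** *If $p\le t+E(t)$, then $\tau\le t$.*

*Proof.* A *halving sequence* consists of binary points $x^i$ and affine functions $\psi_i$ with $\psi_i(x^i)=1/2$ and $\psi_i(x^h)\in\{0,1\}$ for $h<i$. We construct one of length $N(t)=E(t)-t+1$ in dimension $t-1$. For $t=1$, take the single point and the constant function $1/2$.

For $t\ge2$, put $t_1=\lceil t/2\rceil$ and $t_2=\lfloor t/2\rfloor$. Take halving sequences $(x^i,\psi_i)$ and $(y^i,\chi_i)$ in dimensions $t_1-1$ and $t_2-1$, and write $\chi_i(y)=a_i^\top y+a_{i0}$. Use coordinates $(x,y,\sigma)$, and let $\bar x$ denote the first $t_2-1$ entries of $x$. List the following three groups in order.

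| Point | Function |
|---|---|
| $(x^i,\ \bar x^i,\ 0)$ | $\psi_i(x)$ |
| $((\mathbf 1-y^i,0),\ y^i,\ 1)$ | $a_i^\top(y-\bar x+\sigma\mathbf 1)/2+a_{i0}\sigma$ |
| $(0,\ \mathbf e_i,\ 0)$, for $1\le i<t_2$ | $(x_i+y_i+\sigma)/2$ |

Functions of the second group vanish on the first group and reproduce $\chi_i$ on the second. Functions of the third group are binary on the first two groups and vanish at the other points of the third. So this is a halving sequence of length $N(t_1)+N(t_2)+t_2-1=N(t)$.

Now use the cube with coordinates $(x,x',\omega)$, of dimension $2(t-1)+N(t)$. Define its face $F_h$ by
$$
x=x'=x^h,\qquad \omega_i=0\ \ (i<h),\qquad \omega_h\text{ free},\qquad \omega_i=\psi_i(x^h)\ \ (i>h),
$$
and put $\varphi_h=\omega_h-\psi_h(x)$. This is a ladder. For each $1\le i<t$, append the square on which only $x_i,x_i'$ are free and all other coordinates vanish, with the function $x_i-x_i'$. We obtain a ladder of length $E(t)$ in dimension $E(t)+t-1$.

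Deleting the first step and its coordinate $j_1$ reduces both the length and the dimension by one. Repeating this gives $e\ge p-t$. ∎

*Proof of Proposition 2.* Expand the recurrence through $\lfloor\log_2t\rfloor$ levels, numbered from $0$. Level $j$ contributes at least $(t-2^j)/2$, and the remaining terms sum to at least $t$. Hence $E(t)\ge\frac t2\log_2t$. Lemmas 7 and 8 now give $\tau=(2+o(1))\,p/\log_2p$.

For $t=1,2,3,4$, both $t+E(t)$ and $\lfloor2t+\frac t2\log_2t\rfloor$ equal $2,5,8,12$. The two lemmas therefore determine $\tau$ for $p\le12$, which gives the table. ∎
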